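# On the Order of Convergence of Safeguarded Stepsize Rules for the Method of Multipliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—With a fixed penalty parameter $c$, the method of multipliers for convex programming converges for all stepsizes in $[\delta c,2(1-\delta)c]$, and this freedom can be used for extrapolation. We show how much can be gained in this way. Consider any deterministic rule that selects stepsizes in this interval from derivatives of order at most $s$ at the current and past iterates. For every $m\ge7$ we construct a strongly convex, nondegenerate, real analytic problem with $m$ linear constraints on which its order of convergence is at most $(s+1)^{36/m}$. Conversely, order $(s+1)^{1/(2m)}$ is attainable if the augmented dual functional is analytic near its maximizer and its negative Hessian there has distinct eigenvalues with reciprocals inside the interval. For fixed $s$, the best order on this class is therefore $1+\Theta(1/m)$.**

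## I. Introduction

Each iteration of the method of multipliers of Hestenes [2] and Powell [3] is a gradient step on a dual functional, with stepsize equal to the penalty parameter $c$. Bertsekas [1] proved that for convex programs any stepsize in $[\delta c,2(1-\delta)c]$ may be used instead, and he described rules that choose it by quadratic or cubic extrapolation. He conjectured, with numerical support, that extrapolation works much better for one constraint than for several.

Much is now known about particular stepsize rules for quadratic functions. The rule of Barzilai and Borwein [4] is superlinear in two variables, but fails to be so on an open set of problems in four or more [5]. Rules based on Ritz values [6], [7] and cyclic rules [8] can be superlinear in higher dimension. Quadratic functions cannot limit the order of *all* rules, because their eigenvalues can be identified and the iteration then terminates. Other work [9]–[11] concerns dimension-free sublinear rates, and the sharp lower bound of [10] is for predetermined stepsizes.

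The results closest to ours are those of Brent, Winograd, and Wolfe [12], who bounded the order of iterations with memory in one variable, and of Woźniakowski [13], who studied several variables. Their bounds do not restrict the direction of the step. Without such a restriction, first derivatives already give order $(m+1)^{1/(2m)}$ per evaluation in $m$ variables [14], [15], and second derivatives give the order 2 of Newton's method.

This paper shows that safeguarded stepsize rules fall short of both rates when $m$ is large, even for analytic data. For $m\ge7$ constraints and $\delta<1/2$, the best order $r^*(m,s)$ that a deterministic rule with $s$ derivatives can guarantee, on the regular analytic problems defined in Section II, satisfies

$$(s+1)^{1/(2m)}\le r^*(m,s)\le (s+1)^{36/m}. \tag{1}$$

Thus the number of iterations needed to double the number of correct digits is asymptotically proportional to $m/\log(s+1)$. This proves a worst-case form of the conjecture in [1], for all such rules at once.

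The main result is the right-hand inequality, proved in Section III. We know of no earlier bound of this kind for analytic data. As in [12], [13], we use perturbations that vanish at the past iterates. An analytic perturbation cannot be localized, and the usual device of one vanishing factor per iterate would cost a factor $\log m$ in the exponent of (1). Instead we force blocks of about $m/7$ iterates into general position, so that a single quartic factor hides a whole block. The general position of each block is then used to produce that of the next. The volume argument in this step is of the kind used in [16], and polynomial perturbation of trajectories is also used in [17]. Section IV proves the left-hand inequality.

## II. Stepsize Rules for the Method of Multipliers

Let $f_0,\dots,f_m$ be real valued convex functions on $R^n$. The problem is

$$\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le0,\quad i=1,\dots,m. \tag{2}$$

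*Assumption 1:* The set of solutions and the set of Lagrange multipliers of (2) are nonempty and compact.

Fix $c>0$ and $0<\delta\le1/2$. Superscripts denote coordinates and $|\cdot|$ is the Euclidean norm. Let $g_0$ be the ordinary dual functional, and let

$$g_c(y)=\inf_x\Big\{f_0(x)+\frac1{2c}\sum_{i=1}^m\big(\max[0,y^i+cf_i(x)]^2-(y^i)^2\big)\Big\}. \tag{3}$$

We study the iteration

$$y_{k+1}=y_k+a_k\nabla g_c(y_k),\qquad a_k\in J=[\delta c,\,2(1-\delta)c], \tag{4}$$

and write $x_k$ for the minimizer found in (3) at $y=y_k$. Note that $c\in J$.

*Property 1:* Under Assumption 1, $g_c$ is concave, its gradient is Lipschitz continuous with constant $1/c$, and its maximizers are the Lagrange multipliers. Every sequence (4) is bounded and all its limit points are Lagrange multipliers [1, Properties 1–4 and Proposition 1].

For an integer $s\ge1$, an *$s$-rule* is any deterministic choice of $a_k\in J$ as a function of $k$ and of the following data for $j=0,\dots,k$:

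- the points $y_j$ and $x_j$;
- the values and derivatives of order at most $s$, where they exist, of $g_c$ at $y_j$, of $g_0$ at $y_j+c\nabla g_c(y_j)$, and of $f_0,\dots,f_m$ at $x_j$.

No limit is placed on memory or computation, and no continuity is required. Trial points of the inner minimization are not part of the data. The extrapolation rules of [1, Sect. IV] are 1-rules.

The *order* of a sequence $y_k\to y^*$ is its R-order, $\liminf_k\,(-\ln|y_k-y^*|)^{1/k}$. For the positive results we use the following regularity condition.

*Assumption 2:* The functional $g_c$ has a unique maximizer $y^*$ and is real analytic near it. The matrix $H=-\nabla^2g_c(y^*)$ has $m$ distinct positive eigenvalues whose reciprocals lie in the interior of $J$.

Each $s$-rule guarantees a certain order, namely the infimum of its order over all starting points and all problems (2) with real analytic data that satisfy Assumptions 1 and 2. We define $r^*(m,s)$ as the supremum of this guarantee over all $s$-rules.

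## III. A Lower Bound for Analytic Problems

We first describe the test problems. Fix any distinct positive numbers $\mu_1,\dots,\mu_m$ and put

$$\lambda_i=\frac{\mu_i}{1+c\mu_i},\qquad \Lambda=\operatorname{diag}(\lambda_i),\qquad \bar y=(3,\dots,3),\qquad K=\{y:|y-\bar y|\le2\}.$$

Fix also a starting point with $|y_0-\bar y|\le1$ and $y_0^i\ne\bar y^i$ for all $i$.

Let $\mathcal A$ be the Banach algebra of functions that are holomorphic and bounded on $\{y\in C^m:|\operatorname{Im}y^i|<1\text{ for all }i\}$ and real on $R^m$, with the supremum norm $\|\cdot\|$. By Cauchy's estimates, each derivative of $\psi\in\mathcal A$ is bounded on $R^m$ by a constant times $\|\psi\|$. For $\|\psi\|\le\eta$ define

$$h_\psi(y)=\tfrac12\langle y-\bar y,\Lambda(y-\bar y)\rangle+\psi(y).$$

We take $\eta\le1$ so small that the eigenvalues of all the Hessians $\nabla^2h_\psi(y)$ lie in a fixed compact subinterval of $(0,1/c)$, and that the minimizer $y^*$ of $h_\psi$ satisfies $|y^*-\bar y|\le1/2$. With $h_\psi^*$ the convex conjugate, the test problem is

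$$\text{minimize } f_0(x)=h_\psi^*(-x)-\frac c2|x|^2\quad\text{subject to } x^i\le0,\quad i=1,\dots,m. \tag{5}$$

The function $f_0$ is real analytic by the inverse function theorem. It is strongly convex because its Hessian is $(\nabla^2h_\psi)^{-1}-cI$. Since $\nabla f_0(0)=-y^*$, the solution is $x=0$ and the unique multiplier is $y^*>0$. Thus the constraint gradients are independent and strict complementarity holds. For $\psi=0$, problem (5) is a quadratic program whose ordinary dual has curvatures $\mu_i$.

A *$\psi$-trajectory* is a sequence $z_{j+1}=z_j-a_j\nabla h_\psi(z_j)$ with arbitrary $a_j\in J$.

*Property 2:* There is $\nu<1$, independent of $\psi$, such that $|z_{j+1}-y^*|\le\nu|z_j-y^*|$ on every $\psi$-trajectory. This follows from the bounds on the Hessian. In particular, trajectories from $y_0$ stay in $K$.

*Property 3:* For problem (5), $g_c=-h_\psi$ near $y^*$ and near every point of a $\psi$-trajectory from $y_0$.

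Indeed, at such a point $y-c\nabla h_\psi(y)$ belongs to $K$, so this vector is positive for all nearby $y$. Then $x=-\nabla h_\psi(y)$ is a stationary point of the convex function minimized in (3), and its value there is $-h_\psi(y)$. Hence the sequences (4) starting at $y_0$ are exactly the $\psi$-trajectories from $y_0$.

*Property 4:* For problem (5), the data given to an $s$-rule are determined by the derivatives of $\psi$ of orders $0,\dots,s$ at the iterates.

To see this, note that $g_0(y)=-f_0^*(-y)$ for $y>0$ and $\nabla f_0(x_j)=-y_j-c\nabla g_c(y_j)$. The gradients of conjugate functions are mutually inverse, so the derivatives of orders $0,\dots,s$ of one determine those of the other at the corresponding point.

We can now state the main result.

*Proposition 1:* Let $m\ge7$, $s\ge1$, and $A=34+16\lfloor s/2\rfloor$. For every $s$-rule and every sufficiently small $\eta>0$ there exist $\psi\in\mathcal A$ with $\|\psi\|\le\eta$ and a constant $L$ such that the rule, applied to (5) from $y_0$, gives

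$$|y_k-y^*|\ge\exp\big(-LA^{7k/m}\big),\qquad k=0,1,\dots. \tag{6}$$

In particular, its order is at most $A^{7/m}$.

The proof uses three lemmas. Put

$$t=\lfloor m/7\rfloor,\qquad N=t+1,\qquad E(y)=\exp\Big(-\sum_i(y^i-\bar y^i)^2\Big).$$

The product of $E$ and a real polynomial belongs to $\mathcal A$, and $E\ge e^{-4}$ on $K$. In this section $\kappa\le1$ and $C$ denote positive constants that depend only on $m,c,\delta$, and the $\mu_i$. They may change between occurrences unless they carry a subscript.

We measure the affine independence of $N$ points by their *width*

$$\omega(z_0,\dots,z_t)=\min\Big\{\Big|\sum_j\beta_jz_j\Big|:\ \sum_j\beta_j=0,\ |\beta|=1\Big\}.$$

*Lemma 1:* Let $z_0,\dots,z_t\in K$ have width at least $\sigma$, where $0<\sigma\le1$.

a) There is $q\in\mathcal A$ with $\|q\|\le1$ that vanishes together with its gradient at every $z_j$, and satisfies

$$q(y)\ge\kappa\sigma^2\min_j|y-z_j|^2,\qquad y\in K.$$

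b) Given any $t$ points of $K$, there is an affine function $\ell$ with $|\nabla\ell|=1$ that vanishes at these points and satisfies $\sum_j\ell(z_j)^2\ge\sigma^2$.

*Proof:* The map $Z\beta=\sum_j\beta_jz_j$, defined on the subspace $\sum_j\beta_j=0$, has a left inverse $Z^+$ from $R^m$ into that subspace, of norm at most $1/\sigma$.

a) Let $\ell_0(y),\dots,\ell_t(y)$ be the coordinates of $(1,0,\dots,0)+Z^+(y-z_0)$. These affine functions have coefficients at most $C/\sigma$ in absolute value. Their sum is 1, and $\ell_j(z_i)=0$ for $i\ne j$. Set

$$q(y)=\kappa\sigma^2E(y)\sum_{j=0}^t\ell_j(y)^2|y-z_j|^2,$$

where $|y-z_j|^2$ is regarded as a polynomial. For small $\kappa$ we have $\|q\|\le1$. Every term vanishes to second order at every $z_i$. The lower bound follows from $\sum_j\ell_j^2\ge1/N$.

b) The range of $Z$ has dimension $t$, whereas the differences of the given points span at most $t-1$ dimensions. So some unit vector $v=Z\beta$ is orthogonal to these differences, and $|\beta|\le1/\sigma$. Let $\ell$ have gradient $v$ and vanish at the given points. Then $1=\langle v,Z\beta\rangle=\sum_j\beta_j\ell(z_j)$, and the Cauchy–Schwarz inequality gives the result. Q.E.D.

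The next lemma says that two blocks of steps cannot suppress a disturbance in more than $2t$ directions.

*Lemma 2:* There is $\kappa_0>0$ such that the following holds for all sufficiently small $\eta$. Let $a_0,\dots,a_{2t}\in J$, let $\alpha,\beta\in R^N$ be unit vectors, and let $B_l=I-a_lH_l$, where each $H_l$ is a Hessian of $h_\psi$ and $\|\psi\|\le\eta$. Put

$$M=\Big[\sum_{j=0}^t\beta_jB_{N+j-1}\cdots B_N\Big]\Big[\sum_{j=0}^t\alpha_ja_jB_t\cdots B_{j+1}\Big], \tag{7}$$

with empty products equal to $I$. Then $|Mw|\ge\kappa_0|w|$ on some subspace of dimension $m-2t$.

*Proof:* If all $H_l=\Lambda$, then $M=\pi(\Lambda)$ for a polynomial $\pi$. Each bracket is a nontrivial combination of polynomials of the distinct degrees $0,\dots,t$. Hence $\pi$ is nonzero and has at most $2t$ roots.

The $(m-2t)$th largest of the numbers $|\pi(\lambda_i)|$ is therefore positive. It is continuous in $(a,\alpha,\beta)$, which ranges over a compact set, so it is at least some $2\kappa_0>0$. In general, $M$ differs from $\pi(\Lambda)$ by at most $C\eta$ in operator norm. When $C\eta\le\kappa_0$, the claim holds on a coordinate subspace. Q.E.D.

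The main step passes general position from one block to the next, for all stepsizes simultaneously. The perturbation must be a multiple of a prescribed function $R$, which will later hide it from the rule.

*Lemma 3:* Let $\|\psi\|\le\eta$, with $\eta$ as in Lemma 2. Let $R\in\mathcal A$ with $\|R\|\le1$, and let $\sigma,\rho\in(0,1]$. Suppose that every $\psi$-trajectory from a point $z_0$ stays in $K$ and satisfies

$$\omega(z_0,\dots,z_t)\ge\sigma,\qquad R(z_j)\ge\rho\quad(0\le j\le t).$$

Put $\gamma=\rho\sigma^2$. Then there is $S\in\mathcal A$ with $\|S\|\le\gamma$ such that every $(\psi+RS)$-trajectory from $z_0$ satisfies

$$\omega(z_0,\dots,z_t)\ge\sigma/2,\qquad \omega(z_N,\dots,z_{N+t})\ge\kappa_1\gamma^8. \tag{8}$$

*Proof:* Let $S_\theta$ be $E$ times the polynomial of degree at most three with coefficient vector $\theta$. For $a\in J^{2t+1}$ and $0\le j\le N+t$, let $Y_j(\theta,a)$ be the $(\psi+RS_\theta)$-trajectory from $z_0$ with stepsizes $a$. By Cauchy's estimates and the chain rule, the first and second derivatives of $Y_j$ in $(\theta,a)$ are bounded by $C$ for $|\theta|\le1$.

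Fix $a$ and a unit vector $\beta$ with $\sum_j\beta_j=0$, and put

$$\Phi(\theta)=\sum_{j=0}^t\beta_jY_{N+j}(\theta,a),\qquad z_j=Y_j(0,a).$$

We first show that $\Phi'(0)$ is bounded below on a large subspace. By Lemma 1b there is an affine $\ell$ with unit gradient that vanishes at $z_N,\dots,z_{N+t-1}$ and satisfies $\sum_{j\le t}\ell(z_j)^2\ge\sigma^2$. For $w$ orthogonal to $z_1-z_0,\dots,z_t-z_0$, define $\theta(w)$ by

$$S_{\theta(w)}(y)=E(y)\,\ell(y)^2\langle w,y-z_0\rangle.$$

The map $\theta(w)$ is linear, $|\theta(w)|\le C|w|$, and

$$\nabla(RS_{\theta(w)})(z_j)=\begin{cases}T_jw,&0\le j\le t,\\0,&N\le j<N+t,\end{cases} \tag{9}$$

where $T_j=R(z_j)E(z_j)\ell(z_j)^2$. The vector $T$ satisfies $|T|\ge e^{-4}\gamma/N$.

The derivatives $\dot z_j$ of $Y_j$ at $\theta=0$ in the direction $\theta(w)$ obey

$$\dot z_0=0,\qquad \dot z_{j+1}=\big(I-a_j\nabla^2h_\psi(z_j)\big)\dot z_j-a_j\nabla(RS_{\theta(w)})(z_j).$$

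With (9), this gives $\Phi'(0)\theta(w)=-|T|Mw$, where $M$ is the matrix (7) for $\alpha=T/|T|$.

Intersecting the subspace of Lemma 2 with the $t$ conditions on $w$ leaves at least $m-3t\ge4t$ dimensions. On this intersection $|\Phi'(0)\theta(w)|\ge\kappa\gamma|w|$, so in particular $\theta(w)$ is injective. Hence there is a $4t$-dimensional subspace $V$ of coefficient vectors such that

$$|\Phi'(0)v|\ge2\kappa_2\gamma|v|,\qquad v\in V.$$

Next we bound the volume of the set where $\Phi$ is small. Let $U$ be the ball $|\theta|\le\kappa_3\gamma$. Since $\gamma\le\sigma\le1$, we can choose $\kappa_3$, independently of $a$ and $\beta$, so that on $U$:

- $\|S_\theta\|\le\gamma$;
- the first inequality of (8) holds;
- $\Phi'(\theta)$ differs from $\Phi'(0)$ by at most $\kappa_2\gamma$ in operator norm.

It follows that

$$|\Phi(\theta)-\Phi(\theta')|\ge\kappa_2\gamma|\theta-\theta'|\qquad\text{if }\theta,\theta'\in U,\ \theta-\theta'\in V.$$

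For $0<\tau\le1$, the set $\{\theta\in U:|\Phi(\theta)|\le2\tau\}$ thus meets each translate of $V$ in a set of diameter at most $C\tau/\gamma$. By Fubini's theorem it occupies at most a fraction $C(\tau/\gamma^2)^{4t}$ of the volume of $U$.

Finally we let $(a,\beta)$ vary. It ranges over the product of a cube of dimension $2t+1$ and a sphere of dimension $t-1$, and $\Phi$ is Lipschitz continuous in $(a,\beta)$ with constant $C$. So there are at most $C\tau^{-3t}$ pairs such that every $\Phi$ is within $\tau$, uniformly on $U$, of the function belonging to one of them. The exceptional sets of these pairs together occupy at most a fraction

$$C\tau^{-3t}(\tau/\gamma^2)^{4t}=C(\tau/\gamma^8)^t$$

of $U$. This is less than one for $\tau=\kappa_1\gamma^8$ with $\kappa_1$ small. Any remaining $\theta$ satisfies $|\Phi(\theta)|\ge\tau$ for all $a$ and $\beta$, which is the second inequality of (8). Q.E.D.

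*Proof of Proposition 1:* Put $p=\lfloor s/2\rfloor+1$, so that $2p>s$ and $A=16p+18$. Let $\sigma_b=\exp(-L_0A^b)$, where $L_0$ is large enough that $\sum_b\sigma_b\le\eta$. Two further lower bounds on $L_0$ appear below. *Block $b$* of a trajectory consists of its points with indices $bN,\dots,bN+t$.

We construct functions $\psi_b$ with $\|\psi_b\|\le\sum_{j<b}\sigma_j$, and a single sequence $\{y_k\}$, such that:

1) the rule applied to (5) with $\psi=\psi_b$ generates $y_0,\dots,y_{bN}$;
2) block $j$ of this sequence has width at least $\sigma_j/2$ for each $j<b$;
3) on every $\psi_b$-trajectory that continues $y_0,\dots,y_{bN}$, block $b$ has width at least $\sigma_b$.

Take $\psi_0=0$. On a $\psi_0$-trajectory from $y_0$, and for $\beta\ne0$ with zero sum, we have $\sum_{j\le t}\beta_jz_j=\pi(\Lambda)(y_0-\bar y)$, where $\pi$ is a nonzero polynomial of degree at most $t<m$. This vector is nonzero, because the $\lambda_i$ are distinct and no coordinate of $y_0-\bar y$ vanishes. By compactness, 3) holds for $b=0$ if $L_0$ is large.

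Suppose stage $b$ has been reached. For $j<b$, let $q_j$ be the function of Lemma 1a for block $j$, and put

$$R=\prod_{j<b}q_j^{\,p}.$$

Then $\|R\|\le1$, and the derivatives of $R$ of orders $0,\dots,s$ vanish at $y_0,\dots,y_{bN-1}$.

To bound $R$ from below, consider any continuation as in 3). Let $e_k$ be the distance from its $k$th point to the minimizer of $h_{\psi_b}$. For $j\le b$, the first two points of block $j$ are at least $\sigma_j/2$ apart, and by Property 2 they are at most $2e_{jN}$ apart. Since $e_k$ is nonincreasing,

$$e_k\ge\sigma_j/4\qquad\text{for }k\le jN. \tag{10}$$

If $y$ lies in block $b$ and $y_k$ lies in block $j<b$, then Property 2 and (10) give

$$|y-y_k|\ge(1-\nu)e_k\ge(1-\nu)\sigma_{j+1}/4.$$

Lemma 1a now shows that, throughout block $b$,

$$R\ge\rho_b:=\prod_{j<b}\big(\kappa_4\sigma_j^2\sigma_{j+1}^2\big)^p.$$

Apply Lemma 3 at $y_{bN}$ with $\gamma_b=\rho_b\sigma_b^2$, and set $\psi_{b+1}=\psi_b+RS$. The norm increases by at most $\sigma_b$. By Property 4 the rule still generates $y_0,\dots,y_{bN}$. Let it take $N$ more steps on the new problem. Then 1) and 2) hold at stage $b+1$.

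Statement 3) follows from (8) provided that $\kappa_1\gamma_b^8\ge\sigma_{b+1}$. Summing the geometric series gives

$$-\ln(\kappa_1\gamma_b^8)\le C(1+pb)+L_0A^b\Big[16+16p\,\frac{A+1}{A-1}\Big].$$

The bracket equals $A-34/(A-1)$. If $L_0$ is large, the right side is therefore at most $L_0A^{b+1}$ for every $b\ge0$. This completes the induction.

The functions $\psi_b$ converge in $\mathcal A$ to some $\psi$ with $\|\psi\|\le\eta$. The derivatives of $\psi-\psi_b$ of orders $0,\dots,s$ vanish at $y_0,\dots,y_{bN-1}$. Hence the rule generates the entire sequence $\{y_k\}$ on the limit problem.

By 2), the argument for (10) applies to this problem as well. Taking $j=\lceil k/N\rceil\le1+7k/m$ gives (6) with $L=AL_0+\ln4$. Q.E.D.

Proposition 1 holds for every $c$ and all distinct $\mu_i$, so the obstruction is due neither to a small penalty nor to ill conditioning. Exact minimization satisfies the stopping test of [1, eq. (13)], so the bound also applies to the worst case of the inexact method. It can equally be read as a lower bound for the gradient method, with stepsizes in $J$, on the strongly convex analytic function $h_\psi$.

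## IV. Stepsize Rules of Nearly Optimal Order

For a quadratic function, the $m$ reciprocal eigenvalues of the Hessian are stepsizes that terminate the gradient method. We first show that, when the eigenvalues are distinct, exact termination survives a nonlinear perturbation.

*Proposition 2:* Let $H$ be a symmetric matrix with distinct eigenvalues $\lambda_1,\dots,\lambda_m\in(0,1/c]$ whose reciprocals lie in the interior of $J$. There is $\eta>0$ with the following property. Let $h$ be twice continuously differentiable on a ball centered at a stationary point $\hat y$, and let $\nabla^2h$ differ from $H$ by at most $\eta$ in operator norm on this ball. Then from every point of the ball there are at most $m$ steps $u\mapsto u-a\nabla h(u)$, with stepsizes in $J$, that end exactly at $\hat y$.

*Proof:* Take $\hat y=0$ and $H$ diagonal. The map $\nabla h(u)-Hu$ vanishes at 0 and has Lipschitz constant $\eta$. For small $\eta$, every step with $a\in J$ is a contraction of the ball into itself. Constants in $O(\cdot)$ depend only on $H$ and $J$.

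For $j=0,\dots,m$ we construct a trajectory $u_0,\dots,u_j$ from the given point, and distinct indices $i_0,\dots,i_{j-1}$, such that for $l<j$

$$u_j^{i_l}=0,\qquad a_l=1/\lambda_{i_l}+O(\eta),\qquad |u_l^{i_l}|\ge\big(m^{-1/2}-O(\eta)\big)|u_l|>0. \tag{11}$$

We stop as soon as $u_j=0$, which by (11) happens at $j=m$ at the latest. For $j=0$ there is nothing to prove.

Suppose (11) holds and $\epsilon=|u_j|>0$. Let $i_j$ be the index of a coordinate of $u_j$ of largest modulus. By (11) it is a new index. Take a provisional step with $a_j=1/\lambda_{i_j}$. The coordinates $i_0,\dots,i_j$ of $u_{j+1}$ are then $O(\eta\epsilon)$.

To make them vanish, replace $a_l$ by $a_l+\xi_l/(\lambda_{i_l}u_l^{i_l})$ for $l\le j$, where $|\xi|\le\sqrt\eta\,\epsilon$. Since $|u_l|\ge\epsilon$, the stepsizes change by $O(\sqrt\eta)$ and remain in $J$. The resulting changes $\Delta_l$ of the points satisfy $\Delta_0=0$ and

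$$\Delta_{l+1}=(I-H/\lambda_{i_l})\Delta_l-\xi_lv_l+O\big(\sqrt\eta\,(|\Delta_l|+|\xi_l|)\big),$$

where $v_l=Hu_l/(\lambda_{i_l}u_l^{i_l})$ is bounded and $v_l^{i_l}=1$. Thus $\Delta_l=O(|\xi|)$, and the coordinates $i_0,\dots,i_j$ of the new endpoint form the vector

$$\Psi(\xi)=\Psi(0)-D\xi+O(\sqrt\eta\,|\xi|),\qquad D_{kl}=v_l^{i_k}\prod_{n=l+1}^{j}\Big(1-\frac{\lambda_{i_k}}{\lambda_{i_n}}\Big).$$

The entries of $D$ are bounded and vanish for $k>l$. Its diagonal is bounded away from zero because the eigenvalues are distinct. Hence $D^{-1}=O(1)$.

The continuous map $\xi\mapsto\xi+D^{-1}\Psi(\xi)$ therefore takes values of size $O(\eta\epsilon)$, and for small $\eta$ it maps the ball $|\xi|\le\sqrt\eta\,\epsilon$ into itself. Brouwer's theorem gives a zero of $\Psi$ with $|\xi|=O(\eta\epsilon)$. For $l\le j$ this changes $a_l$ by $O(\eta)$ and $u_l$ by $O(\eta|u_l|)$, so (11) holds for $j+1$. Q.E.D.

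Under Assumption 2, a rule that knew $g_c$ completely could thus finish in $m$ steps from any point near $y^*$. The limitation in Proposition 1 comes from the restricted direction and the finite information together.

*Proposition 3:* There is a 1-rule of order at least $2^{1/(2m)}$, and for each $s\ge2$ there is an $s$-rule of order at least $s^{1/m}$, on all problems satisfying Assumptions 1 and 2 and from all starting points.

*Proof:* By Property 1, $y_k\to y^*$ for every rule, and the eigenvalues of $H$ are at most $1/c$. Hence all steps are contractions near $y^*$. Both rules work in cycles. Let a cycle start at $y_k$, and let $e=|y_k-y^*|$ be small.

For $s=1$ we use the familiar idea of extracting spectral information from past gradients, as in [6]. Take $m$ steps of size $c$, and record $d_j=\nabla g_c(y_{k+j})$ for $j=0,\dots,m$. Then $d_j=(I-cH)^jd_0+O(e^2)$. For $a\in J^m$ define $\pi_j(a)$ by

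$$\prod_{l=1}^m(1-a_l\lambda)=\sum_{j=0}^m\pi_j(a)(1-c\lambda)^j.$$

Uniformly in $a$,

$$\sum_j\pi_j(a)d_j=\prod_l(I-a_lH)\,d_0+O(e^2).$$

Choose $a\in J^m$ to minimize the norm of the left side, and use it for the next $m$ steps. The reciprocal eigenvalues of $H$ are an admissible choice and annihilate the product, so the chosen $a$ satisfies $\prod_l(I-a_lH)d_0=O(e^2)$. The gradient at the end of the cycle is

$$(I-cH)^m\prod_l(I-a_lH)\,d_0+O(e^2)=O(e^2).$$

Thus $2m$ steps reduce the error to $O(e^2)$.

For $s\ge2$, let $\hat h$ be the Taylor polynomial of degree $s$ of $-g_c$ at $y_k$. Use $m$ stepsizes in $J$ that carry the gradient method for $\hat h$ from $y_k$ to a stationary point. If the polynomial or these stepsizes do not exist, use $c$ for all $m$ steps.

On the ball of radius $4e$ about $y^*$ we have $\nabla\hat h=-\nabla g_c+O(e^s)$ and $\nabla^2\hat h=H+O(e)$. Hence $\hat h$ has a unique stationary point $\hat y$ there, and $\hat y=y^*+O(e^s)$. Proposition 2 applies on the ball of radius $2e$ about $\hat y$, so the stepsizes exist. The trajectory for $\hat h$ stays in that ball and therefore ends at $\hat y$. The true trajectory differs from it by $O(e^s)$. Thus $m$ steps reduce the error to $O(e^s)$.

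Since the errors are eventually nonincreasing, the stated orders follow. Q.E.D.

*Proposition 4:* If $m\ge7$, $s\ge1$, and $0<\delta<1/2$, then (1) holds.

*Proof:* The left inequality follows from Proposition 3, since $s^2\ge s+1$ for $s\ge2$.

For the right inequality, choose distinct $\mu_i>1/[(1-2\delta)c]$. Then $1/\lambda_i=c+1/\mu_i$ lies in the interior of $J$, so for small $\eta$ the problems (5) satisfy Assumptions 1 and 2. Proposition 1 gives $r^*(m,s)\le A^{7/m}$. Finally, $34^7<2^{36}$, and $A\le8s+34\le(s+1)^5$ for $s\ge2$. Q.E.D.

We finally compare (1) with updates that may leave the gradient direction. Shamanskii's method [14], [15], applied to $\nabla g_c=0$, spends $m$ minimizations on a difference approximation of $H$ with error $O(e)$ and reuses it for $m$ steps. This reduces the error to $O(e^{m+1})$ in $2m$ minimizations. In the worst case, and as the required accuracy tends to zero, every 1-rule therefore needs more minimizations by a factor at least proportional to $\log m$. Against Newton's method, every 2-rule loses a factor at least proportional to $m$.

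These comparisons are asymptotic. The constant 36 has not been optimized, and $L$ in (6) depends on $m$ and on the other parameters. The lower bound does not cover randomized rules or stepsizes outside $J$.
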